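# Semiparametric Estimation of Conditional Variance from the Infinite Past: Sharp Minimax Bounds for a Bounded Latent Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multiplicative correction of a parametric volatility model when the correction depends on the whole past. Returns are the product of a GARCH-type volatility, an arbitrary stationary latent factor bounded away from zero and infinity, and i.i.d. innovations. The innovations are independent of the factor and have an unknown regular density with a finite fourth moment. Risk is capped QLIKE loss averaged over $n$ forecasts. We show that the number of lags that can be learned uniformly over such factors is $(\log n)/C$ to first order, where $C$ is the Shannon capacity of the channel from the factor to the standardized residual. If keeping only $J$ lags costs at most $L(1+J)^{-\alpha}$, the minimax risk is asymptotic to $L(C/\log n)^{\alpha}$. If it costs at most $Le^{-\theta J}$, a polynomial rate is attained, and the best exponent is asymptotic to $\theta/C$ as $\theta\to0$. A single estimator, which is not computationally efficient, attains these bounds and has risk $O(n^{-1}\log n)$ when the parametric model is correct.

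**Key Words:** Conditional Variance, Semiparametric Models, Stochastic Volatility, Minimax Risk, Channel Capacity

**JEL Classifications:** C14, C22, C58.

## 1 Introduction

Volatility can be modeled as a function of past returns, as in the GARCH family, or as a latent process, as in stochastic volatility models. In both cases the conditional variance $\sigma_t^2$ typically depends on infinitely many lags. An estimator that does not trust a parametric model must therefore deal with an infinite-dimensional information set.

One approach is to assume that a few variables summarize the past. Examples are the ARCH($\infty$) model of Linton and Mammen (2005) and the nonparametric GARCH model of Bühlmann and McNeil (2002). For the latter, Meister and Kreiss (2016) and Deng et al. (2026) obtain nearly optimal rates. Without such structure, Morvai et al. (1996) and Linton and Sancetta (2009) prove consistency, and Hong and Linton (2016) find logarithmic rates for kernel regression of infinite order. For latent volatility, nonparametric estimation of even the marginal density has logarithmic rates under Gaussian innovations (van Es et al., 2005). Sharp prediction rates are known for hidden Markov models with a given number of states (Han et al., 2024), and Sharan et al. (2018) study short-window prediction on finite alphabets.

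Our starting point is Mishra, Su and Ullah (2010), henceforth MSU. Following Hjort and Glad (1995) and Glad (1998), they write $\sigma_t^2$ as a parametric variance times a nonparametric correction. Their motivation is that a good parametric model leaves a less volatile residual, whose variance should be easy to estimate. Their theory needs the correction to depend on a known finite-dimensional vector (their Assumption A0), and under misspecification the gain is a smaller bias constant. This leaves two questions. How well can $\sigma_t^2$ be estimated if the information set cannot be reduced? And how much is a less volatile residual worth? We answer both when the part missed by the parametric model is a bounded, exogenous, stationary factor. We impose no Markov, mixing or smoothness condition on its dynamics.

The answers involve one number, the capacity $C$ of the channel from the factor to the standardized residual. Under Assumptions A1–A3 below, and for capped QLIKE loss averaged over the sample, we prove the following.

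First, for $r<1/C$ one can forecast as well as the best rule based on $r\log n$ lags, up to a polynomially small error. For $r>1/C$ the worst-case error of every estimator stays bounded away from zero. Second, when the cost of truncating the past is bounded by a regularly varying sequence, we find the minimax risk together with its constant. Third, when this cost decays geometrically, a polynomial rate is attained, and we find the best exponent to first order as the decay becomes slow. Fourth, one estimator achieves all of this without knowing the innovation density, the capacity or the memory. Its risk is $O(n^{-1}\log n)$ under correct specification.

The threshold resembles the result of Marton and Shields (1994) that block distributions of suitable finite-alphabet processes can be estimated up to length $\log n$ divided by the entropy. Our observations are continuous, and capacity takes the place of entropy. Several of our tools are borrowed. The approximation step is a regression version of channel resolvability (Han and Verdú, 1993; Hayashi, 2006), and is close to the analysis of importance sampling by Chatterjee and Diaconis (2018). The weighting schemes adapt those of Cesa-Bianchi et al. (2007) and Wintenberger (2017). The lower bound uses the random coding and threshold decoding of Shannon (1957). Hidden cycles with random labels also appear in the lower bounds of Sharan et al. (2018) and Han et al. (2024).

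Section 2 presents the model, the estimator and the theory. Section 3 concludes. The proofs are in the Appendix.

## 2 Semiparametric Estimation without Dimension Reduction

### 2.1 The Model and Its Memory

We observe
$$\varepsilon_t=\sigma_{p,t}(\gamma^0)\,z_t,\qquad z_t=\sqrt{\tau_t}\,v_t,\qquad t=1,\dots,n. \tag{2.1}$$
Here $\sigma_{p,t}(\gamma)>0$ is a known measurable function of $\gamma$ and $\varepsilon_1,\dots,\varepsilon_{t-1}$. The sequences $\{\tau_t\}$ and $\{v_t\}$ are two-sided and unobserved. Put $\lambda_t(\gamma)=\log\sigma^2_{p,t}(\gamma)$.

**Assumptions**

**A1.** The process $\{\tau_t\}$ is strictly stationary and independent of $\{v_t\}$. It takes values in a compact set $\mathcal K\subset[a,b]$, where $a>0$ and $\mathcal K$ has at least two points.

**A2.** The $v_t$ are i.i.d. with mean 0, variance 1 and an absolutely continuous density $q$. Moreover $Ev_t^4\le K_0$ and $\int(1+|u|)|q'(u)|du\le K_0$.

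**A3.** The parameter $\gamma^0$ lies in a compact Euclidean set $\Gamma$. For all $t$, all data and all $\gamma,\gamma'\in\Gamma$, we have $|\lambda_t(\gamma)-\lambda_t(\gamma')|\le K_0t\|\gamma-\gamma'\|$.

**Remark 1.** Assumption A2 allows normal innovations and standardized Student innovations with more than four degrees of freedom. Assumption A3 holds for GARCH and GJR recursions with fixed starting values and coefficients bounded away from zero. Indeed, $\sigma_{p,t}^2(\gamma)$ is then a polynomial in $\gamma$ of degree at most $t$ with nonnegative coefficients. The returns need not be stationary. The case $\tau_t\equiv1$ is the parametric model, and the case $\sigma_{p,t}\equiv1$ is a nonparametric stochastic volatility model. Leverage can enter only through $\sigma_{p,t}$.

Let $\mathcal F_t=\sigma(z_s:s\le t)$. Then
$$\sigma_t^2\equiv E(\varepsilon_t^2|\mathcal F_{t-1})=\sigma_{p,t}^2(\gamma^0)\,m_t,\qquad m_t\equiv E(\tau_t|\mathcal F_{t-1}).$$
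This is the decomposition of MSU, with a correction $m_t$ that may depend on the entire past.

We use the QLIKE loss $d(y,h)=y/h-1-\log(y/h)$; see Patton (2011). Fix a cap $D\ge\max_{y,h\in[a,b]}d(y,h)$. An *estimator* is a sequence $\tilde\sigma_t^2$ of positive functions of $\varepsilon_1,\dots,\varepsilon_{t-1}$. When $\{\tau_t\}$ has law $P$, its risk is
$$R_n(\tilde\sigma^2,P)=\frac1n\sum_{t=1}^nE\min\{d(\sigma_t^2,\tilde\sigma_t^2),D\}.$$
The cap is needed only because different values of $\gamma$ can give variances with an unbounded ratio.

**Definition (Memory).** *Let $m_{t,J}=E(\tau_t|z_{t-J},\dots,z_{t-1})$. The cost of keeping only $J$ lags is $\mu_J(P)=E\,d(m_t,m_{t,J})$.*

The sequence $\mu_J(P)$ decreases to zero for every $P$. It is the risk of the best $J$-lag correction, which could be computed only by someone who knew $P$, $q$ and $\gamma^0$.

**Definition (Capacity).** *Let $q_x(z)=x^{-1/2}q(z/\sqrt x)$. For a probability measure $\pi$ on $\mathcal K$, let $q_\pi=\int q_x\,\pi(dx)$. Define*
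$$I(\pi)=\iint q_x(z)\log\frac{q_x(z)}{q_\pi(z)}\,dz\,\pi(dx),\qquad C=\sup_\pi I(\pi).$$

We have $C>0$ because $\mathcal K$ has two points, and $C<\infty$ by Lemma B.1.

### 2.2 The Estimator

The estimator uses $n,a,b,K_0$ and the parametric family. It does not use $q$, $\mathcal K$, $\gamma^0$ or $P$. Let $\Gamma_n\subset\Gamma$ be an $n^{-6}$-net with $\log|\Gamma_n|=O(\log n)$.

*Step 1: a parametric pilot.* Set
$$B=1+\max(|\log a|,|\log b|)+2\log(8K_0),\qquad \psi(u)=\operatorname{sign}(u)\min\{(|u|-B)^+,1\}.$$
Start from uniform weights $\omega_1$ on $\Gamma_n$. Let $\tilde\lambda_t$ be the smallest solution of $\sum_\gamma\omega_t(\gamma)\psi(\lambda_t(\gamma)-\tilde\lambda_t)=0$, and update
$$\omega_{t+1}(\gamma)=\omega_t(\gamma)\left\{1+\tfrac14\psi(\lambda_t(\gamma)-\tilde\lambda_t)\operatorname{sign}(\log\varepsilon_t^2-\tilde\lambda_t)\right\}. \tag{2.2}$$

*Step 2: candidate corrections.* Let $K_1=K_0/\sqrt a$. A *kernel of resolution $H$* vanishes outside $[-H,H)$, is constant on each interval $[i/H,(i+1)/H)$, and takes values in $[0,K_1]\cap H^{-2}\mathbb Z$. For integers $0\le J\le n$ and $1\le M,H\le n$, a *rule of type $(J,M,H)$* is
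$$f(z_1,\dots,z_J)=\frac{\sum_{l=1}^Mu_l\prod_{i=1}^Jk_{li}(z_i)}{\sum_{l=1}^M\prod_{i=1}^Jk_{li}(z_i)}. \tag{2.3}$$
Here the $k_{li}$ are kernels of resolution $H$, and $u_l\in\{a+(b-a)i/n:0\le i\le n\}$. We put $f=a$ where the denominator vanishes.

A *candidate* is a pair $\phi=(\gamma,f)$ with $\gamma\in\Gamma_n$. With $z_s(\gamma)=\varepsilon_s/\sigma_{p,s}(\gamma)$, its forecast is
$$h_t(\phi)=\sigma^2_{p,t}(\gamma)\,f(z_{t-J}(\gamma),\dots,z_{t-1}(\gamma)),$$
where $f$ is replaced by $a$ for $t\le J$. The initial weights $w_1$ give equal mass to all types, and equal mass to the candidates within a type.

*Step 3: combination.* Set
$$g_-=e^{-B-1}/b,\qquad g_+=e^{B+1}/a,\qquad V=(K_0+1)b^2e^{2B+4},\qquad \eta=(6Vg_+^2)^{-1}.$$
Let $g_t(\phi)$ be the point of $[g_-,g_+]$ nearest to $e^{\tilde\lambda_t}/h_t(\phi)$. Our estimator is
$$\widehat\sigma_t^2=e^{\tilde\lambda_t}/\widehat g_t,\qquad \widehat g_t=\sum_\phi w_t(\phi)g_t(\phi). \tag{2.4}$$
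Write $\xi_t=\varepsilon_t^2e^{-\tilde\lambda_t}-1/\widehat g_t$ and $\Delta_t(\phi)=\widehat g_t-g_t(\phi)$. Let $[x]=\max\{-1,\min(x,1)\}$. The weights are updated and normalized according to
$$w_{t+1}(\phi)\propto w_t(\phi)e^{X_t(\phi)},\qquad X_t(\phi)=[\eta\xi_t\Delta_t(\phi)]-2\eta^2V\Delta_t(\phi)^2. \tag{2.5}$$

**Remark 2.** Formula (2.3) has the Nadaraya–Watson form, but its kernels need not shrink. The useful ones approximate densities $q_x$, so each of the $M$ terms stands for one possible path of the latent factor. By contrast, the usual bandwidth conditions $\max_ih_i\to0$ and $n\prod_ih_i\to\infty$ allow only $o(\log n)$ regressors.

### 2.3 Risk Bounds under General Conditions

Let $X=(\tau_1,\dots,\tau_J)$ and $Z=(z_1,\dots,z_J)$. Put $W(z|x)=\prod_iq_{x_i}(z_i)$ and $p(z)=EW(z|X)$, and define
$$\iota_J(M)=E\min\left\{1,\frac{W(Z|X)}{M\,p(Z)}\right\}.$$
This is small when $\log M$ exceeds, with high probability, the information that $Z$ carries about $X$.

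**Theorem 2.1** *Under A1–A3, for $n\ge2$ and all $J,M,H\in\{1,\dots,n\}$,*
$$R_n(\widehat\sigma^2,P)\le\mu_J(P)+K\left\{\iota_J(M)+\frac JH+\frac{MJH^2\log n}{n}\right\},$$
*where $K$ depends only on $a,b,K_0,\Gamma$ and $D$.*

**Remark 3.** The bound adapts to the actual process. Suppose that $X$ lies in a set of $M_0$ paths with probability $1-\delta$. Since $W(z|x)/p(z)\le1/P(X=x)$, we get $\iota_J(M)\le\delta+M_0/M$. Persistent regimes are therefore cheap to learn.

For the remaining results of this subsection, fix $q$, $\mathcal K$ and $\gamma^0$. Let $\mathcal P$ be the set of all laws allowed by A1. Infima run over all estimators, including those that know $q$, $\mathcal K$ and $\gamma^0$.

**Theorem 2.2** *Assume A1–A3 and let $J_n=\lfloor r\log n\rfloor$, where $r>0$.*

*(i) If $r<1/C$, there is $\kappa>0$ such that*
$$\sup_{P\in\mathcal P}\{R_n(\widehat\sigma^2,P)-\mu_{J_n}(P)\}=O(n^{-\kappa}).$$

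*(ii) If $r>1/C$, then*
$$\liminf_{n\to\infty}\ \inf_{\tilde\sigma^2}\ \sup_{P\in\mathcal P}\{R_n(\tilde\sigma^2,P)-\mu_{J_n}(P)\}>0.$$

We now turn to the main question, the risk of estimating the variance given the infinite past. For a positive nonincreasing sequence $A=(A_j)_{j\ge0}$ with $A_j\to0$, let
$$\mathcal P(A)=\{P\in\mathcal P:\mu_j(P)\le A_j\text{ for all }j\ge0\},$$
$$R_n^*(A)=\inf_{\tilde\sigma^2}\sup_{P\in\mathcal P(A)}R_n(\tilde\sigma^2,P),\qquad \widehat R_n(A)=\sup_{P\in\mathcal P(A)}R_n(\widehat\sigma^2,P).$$

**Theorem 2.3** *Assume A1–A3 and $\log A_j=o(j)$. Whenever $0<r<1/C<r'$,*
$$(1-o(1))A_{\lfloor r'\log n\rfloor}\le R_n^*(A)\le\widehat R_n(A)\le(1+o(1))A_{\lfloor r\log n\rfloor}.$$
*If $A$ is regularly varying, then $R_n^*(A)\sim\widehat R_n(A)\sim A_{\lfloor(\log n)/C\rfloor}$. In particular, for $A_j=L(1+j)^{-\alpha}$ with $L,\alpha>0$,*
$$R_n^*(A)\sim\widehat R_n(A)\sim L\left(\frac{C}{\log n}\right)^{\alpha}.$$

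**Theorem 2.4** *Assume A1–A3 and let $A_j=Le^{-\theta j}$ with $L,\theta>0$. Then $\widehat R_n(A)=O(n^{-\kappa})$ for some $\kappa>0$. Moreover, for each $\epsilon\in(0,1)$ there is $\theta_0>0$ such that, for each $\theta<\theta_0$ and all large $n$,*
$$n^{-(1+\epsilon)\theta/C}\le R_n^*(A)\le\widehat R_n(A)\le n^{-(1-\epsilon)\theta/C}.$$

**Remark 4.** Geometric memory holds, for example, when $\tau_t$ is a function of a stationary Markov chain whose transition density with respect to a probability measure is bounded above and away from zero. This is the usual forgetting property of the filter (Douc et al., 2004). Theorem 2.4 then gives a polynomial rate whatever the dimension of the chain, and with no smoothness of its transition density.

**Remark 5.** The lower bounds are not caused by a failure of ergodicity. Their proof uses ergodic finite-state hidden Markov models that regenerate every $n^\nu$ periods on average, where $\nu>0$ can be arbitrarily small.

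### 2.4 Correct and Nearly Correct Parametric Specification

**Theorem 2.5** *Under A1–A3, for $n\ge2$,*
$$R_n(\widehat\sigma^2,P)\le\mu_0(P)+Kn^{-1}\log n,$$
*with $K$ as in Theorem 2.1. In particular, if $\tau_t\equiv1$, then $R_n(\widehat\sigma^2,P)\le Kn^{-1}\log n$.*

This is the order obtained by averaging parametric risks of size $1/t$ over $t\le n$. The next result measures the value of a parametric model that is only roughly correct.

**Corollary 2.6** *Assume A1–A3. Let $q$ be standard normal and $\mathcal K=[x_0,x_0e^w]$. Then $C\le w^2/16$, and $16C/w^2\to1$ as $w\to0$. In particular, Theorem 2.2(i) holds for every $r<16/w^2$.*

**Remark 6.** For a given regularly varying memory bound, the leading term of the minimax risk depends on the sample size and the residual range only through $(\log n)/C$. With normal innovations and small $w$, halving $w$ therefore has about the same effect as replacing $n$ by $n^4$. This gives an exact form to the intuition of MSU.

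## 3 Conclusion

When a parametric volatility model omits a bounded exogenous stationary factor, the multiplicative correction needs no dimension reduction assumption. The usable length of the past is $(\log n)/C$. This determines the exact minimax risk under regularly varying memory and yields polynomial rates under geometric memory.

We have not determined the exact exponent for a fixed geometric decay rate. We also do not cover unbounded factors, or factors that react to past innovations. Finally, our estimator averages over exponentially many candidates. It shows what is statistically attainable, and an efficient algorithm remains to be found.

## Appendix

We write $K$ for a generic constant. In Appendix A it depends only on $a,b,K_0,\Gamma$ and $D$. We use two facts about the loss, besides its scale invariance. First, $d(y,h)\le K(y-h)^2$ on $[a,b]^2$. Second, if $Y$ and $h$ take values in $[a,b]$ and $h$ is $\mathcal G$-measurable, direct calculation gives
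$$E\,d(Y,h)=E\,d(Y,E(Y|\mathcal G))+E\,d(E(Y|\mathcal G),h). \tag{P}$$

## A Proof of Theorems 2.1 and 2.5

Since the loss is capped, we may assume $n^5\ge K_0$. Choose $\gamma^*\in\Gamma_n$ within $n^{-6}$ of $\gamma^0$. By A3,
$$|\lambda_t(\gamma^*)-\lambda_t(\gamma^0)|\le K_0n^{-5}\le1,\qquad t\le n. \tag{A.1}$$

Let $f$ be a rule of type $(J,M,H)$ and let $\phi=(\gamma^*,f)$. There are $(n+1)n^2$ types. This type has at most $|\Gamma_n|(n+1)^M(K_1H^2+1)^{2H^2MJ}$ candidates. Hence
$$\log(1/w_1(\phi))\le KM(1+JH^2)\log n. \tag{A.2}$$

By (A.1), a kernel of resolution $H$ can take different values at $z_s$ and $z_s(\gamma^*)$ only if $z_s$ is within $KHn^{-5}$ of one of the $2H^2+1$ knots. The density of $z_s$ is at most $K_1$, so this event has probability at most $KH^3n^{-5}\le Kn^{-2}$. Put $Z_t=(z_{t-J},\dots,z_{t-1})$. For $t>J$, a union bound, (A.1) and (P) give
$$E\,d(\sigma_t^2,h_t(\phi))\le E\,d(m_t,f(Z_t))+\frac Kn\le\mu_J(P)+KE(f(Z_t)-m_{t,J})^2+\frac Kn .$$
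For $t\le J$ the left side is at most $K$. Lemma A.2 below and (A.2) now yield
$$R_n(\widehat\sigma^2,P)\le\mu_J(P)+KE(f(Z_t)-m_{t,J})^2+\frac{KM(1+JH^2)\log n}{n}.$$
Theorem 2.1 follows by taking $f$ from Lemma A.3. Theorem 2.5 follows by taking $J=0$, $M=1$ and $f$ equal to the grid point nearest to $E\tau_t$. ■

Call date $t$ *good* if $|\lambda_t(\gamma^*)-\tilde\lambda_t|<B+1$, and *bad* otherwise. This event belongs to $\mathcal F_{t-1}$.

**Lemma A.1** *We have $\sum_{t\le n}\Pr(t\text{ is bad})\le16\log|\Gamma_n|$.*

**Proof.** Assumption A2 implies $K_0\ge1$ and $q\le K_0/2$. Thus $\Pr(v_t^2\le(8K_0)^{-2})\le1/8$. Also $\Pr(v_t^2\ge8)\le1/8$. It follows that
$$\Pr(|\log z_t^2|\le B-1\,|\,\mathcal F_{t-1})\ge3/4.$$

Let $\psi_t=\psi(\lambda_t(\gamma^*)-\tilde\lambda_t)$ and $s_t=\operatorname{sign}(\log\varepsilon_t^2-\tilde\lambda_t)$. If $\psi_t\ne0$, then by (A.1) the number $\lambda_t(\gamma^0)-\tilde\lambda_t$ has the sign of $\psi_t$ and modulus greater than $B-1$. Since $\log\varepsilon_t^2=\lambda_t(\gamma^0)+\log z_t^2$, we get $E(\psi_ts_t|\mathcal F_{t-1})\ge|\psi_t|/2$. The inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ then gives
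$$E\log(1+\psi_ts_t/4)\ge E|\psi_t|/16 .$$

By the definition of $\tilde\lambda_t$, the update (2.2) preserves total mass. So $\omega_{n+1}(\gamma^*)\le1$, which means $\sum_t\log(1+\psi_ts_t/4)\le\log|\Gamma_n|$. Finally, $|\psi_t|=1$ at bad dates. ■

**Lemma A.2** *For every candidate $\phi=(\gamma^*,f)$,*
$$nR_n(\widehat\sigma^2,P)\le\sum_{t\le n}E\,d(\sigma_t^2,h_t(\phi))+K\log(1/w_1(\phi))+K\log n.$$

**Proof.** Let $N_t=\sum_{\phi'}w_t(\phi')e^{X_t(\phi')}$. Since $w_{n+1}(\phi)\le1$,
$$\sum_t\{X_t(\phi)-\log N_t\}\le\log(1/w_1(\phi)). \tag{A.3}$$
Because $Vg_+^2\ge1$, we have $|X_t(\phi')|\le2$ for every $\phi'$. So every term of the sum is at least $-4$.

Consider a good date and put $\bar\xi_t=E(\xi_t|\mathcal F_{t-1})$. Then $\varepsilon_t^2e^{-\tilde\lambda_t}\le be^{B+2}v_t^2$ and $1/\widehat g_t\le be^{B+1}$. Hence $E(\xi_t^2|\mathcal F_{t-1})\le V$ and $|\eta\bar\xi_t\Delta_t(\phi')|\le1/6$. For all real $x$ we have $e^{[x]}\le1+x+x^2$. Writing $\Delta=\Delta_t(\phi')$, we obtain
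$$E(e^{X_t(\phi')}|\mathcal F_{t-1})\le(1+\eta\bar\xi_t\Delta+\eta^2V\Delta^2)e^{-2\eta^2V\Delta^2}\le1+\eta\bar\xi_t\Delta .$$
The $w_t$-average of $\Delta$ is zero. Thus $E(N_t|\mathcal F_{t-1})\le1$, and so $E(\log N_t|\mathcal F_{t-1})\le0$.

Next, $[x]\ge x-x^2$ and the choice of $\eta$ give
$$E(X_t(\phi)|\mathcal F_{t-1})\ge\eta\left\{\bar\xi_t\Delta_t(\phi)-\frac{\Delta_t(\phi)^2}{2g_+^2}\right\}.$$
The function $g\mapsto d(\sigma_t^2,e^{\tilde\lambda_t}/g)$ has derivative $\bar\xi_t$ at $\widehat g_t$. Its second derivative is at least $g_+^{-2}$ on $[g_-,g_+]$. At a good date $e^{\tilde\lambda_t}/h_t(\phi)$ already lies in this interval, so it equals $g_t(\phi)$. The expression in braces is therefore at least $d(\sigma_t^2,\widehat\sigma_t^2)-d(\sigma_t^2,h_t(\phi))$.

Taking expectations in (A.3) gives
$$\eta\sum_tE\,1\{t\text{ good}\}\{d(\sigma_t^2,\widehat\sigma_t^2)-d(\sigma_t^2,h_t(\phi))\}\le\log(1/w_1(\phi))+4\sum_t\Pr(t\text{ bad}).$$
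The capped loss at a bad date is at most $D$, so Lemma A.1 completes the proof. ■

**Lemma A.3** *For $J\ge1$, some rule $f$ of type $(J,M,H)$ satisfies*
$$E(f(Z_t)-m_{t,J})^2\le K\{\iota_J(M)+J/H+n^{-2}\}.$$

**Proof.** For $x\in\mathcal K$, define a kernel $\tilde q_x$ of resolution $H$ as follows. On each cell, take the infimum of $q_x$ and round it down to a multiple of $H^{-2}$. Then $\tilde q_x\le q_x$, and
$$\int(q_x-\tilde q_x)\le H^{-1}\int|q_x'|+2H^{-1}+bH^{-2}\le K/H .$$
So $\tilde W(z|x)=\prod_i\tilde q_{x_i}(z_i)$ satisfies $\int|W-\tilde W|\,dz\le KJ/H$.

Let $m(z)=E(\tau_{J+1}|Z=z)$. Let $(X^l,U_l)$, $l\le M$, be independent copies of $(X,\tau_{J+1})$, also independent of $Z$. Put
$$L_l=\frac{W(Z|X^l)}{p(Z)},\qquad L_l'=L_l1\{L_l\le M\},\qquad \tilde L_l=\frac{\tilde W(Z|X^l)}{p(Z)} .$$
Let $f(Z)=\sum_lU_l\tilde L_l/\sum_l\tilde L_l$, with $f=a$ if the denominator vanishes. The factor $p(Z)$ cancels, so $f$ has the form (2.3) apart from rounding the $U_l$. In all cases,
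$$f-m=\frac1M\sum_l(U_l-m)\tilde L_l+(f-m)\Big(1-\frac1M\sum_l\tilde L_l\Big).$$
Define
$$T_1=\frac1M\sum_l(U_l-m)L_l',\qquad T_2=1-\frac1M\sum_lL_l',\qquad T_3=\frac1M\sum_l|\tilde L_l-L_l'| .$$
Since $|f-m|\le b-a$, the identity gives $|f-m|\le|T_1|+(b-a)\{|T_2|+\min(1,2T_3)\}$. Therefore
$$(f-m)^2\le K(T_1^2+T_2^2+T_3).$$

By Bayes' formula, $E(L_l|Z)=1$ and $E((U_l-m)L_l|Z)=0$. Let
$$\delta(Z)=E(L_l1\{L_l>M\}|Z)\le1,\qquad \upsilon(Z)=M^{-1}E((L_l')^2|Z).$$
Separating bias and variance gives $E(T_1^2+T_2^2|Z)\le K\{\delta(Z)+\upsilon(Z)\}$. Also $ET_3\le KJ/H+E\delta(Z)$. A change of measure shows that
$$E\{\delta(Z)+\upsilon(Z)\}=E\{L_l\min(1,L_l/M)\}=\iota_J(M).$$
Hence some realization of the $(X^l,U_l)$ gives $E(f(Z)-m(Z))^2\le K\{\iota_J(M)+J/H\}$. Rounding the $U_l$ changes $f$ by at most $(b-a)/n$. ■

## B Proof of Theorem 2.2(i)

Choose $C'\in(C,1/r)$ and take $s$ from Lemma B.1 below. Set
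$$\kappa'=\frac{s(1-rC')}{1+3s},\qquad H=\lceil n^{\kappa'}\rceil,\qquad M=\lceil n^{1-3\kappa'}\rceil .$$
Then $\iota_{J_n}(M)\le n^{s(rC'-1+3\kappa')}=n^{-\kappa'}$. By Theorem 2.1, the excess risk is $O(n^{-\kappa'}\log^2n)$ uniformly in $P$. Any $\kappa\in(0,\kappa')$ will do. ■

The next bound is standard in information theory (Arimoto, 1973; Hayashi, 2006). We prove it for our channel.

**Lemma B.1** *We have $C<\infty$. For each $C'>C$ there is $s\in(0,1)$ such that $\iota_J(M)\le(e^{JC'}/M)^s$ for all $J$, $M$ and $P\in\mathcal P$.*

**Proof.** By A2, $\int|\partial_xq_x(z)|dz\le(1+K_0)/(2x)$. Hence the envelope $q^*(z)=\sup_{x\in[a,b]}q_x(z)$ is integrable. For $0\le s<1$ define
$$F_\pi(s)=\int\Big\{\int q_x(z)^{1/(1-s)}\pi(dx)\Big\}^{1-s}dz .$$
By Hölder's inequality the integrand is log-convex, and hence convex, in $s$. It is bounded by $q^*(z)$. At $s=0$ it equals $q_\pi(z)$ and has right derivative $\int q_x\log(q_x/q_\pi)\,\pi(dx)\ge0$. By dominated convergence, $(F_\pi(s)-1)/s$ decreases to $I(\pi)$ as $s\downarrow0$. Taking $s=1/2$ shows that $C\le2\int q^*<\infty$.

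Each map $\pi\mapsto F_\pi(s)$ is weakly continuous, and the probability measures on $\mathcal K$ form a compact set. The compact sets $\{\pi:(F_\pi(s)-1)/s\ge C'\}$ decrease to the empty set as $s\downarrow0$, so one of them is empty. For that $s$ we have $\sup_\pi F_\pi(s)\le e^{sC'}$.

Write $W=W(z|X)$. Hölder's inequality gives $EW^{1+s}\le p(z)^s\{EW^{1/(1-s)}\}^{1-s}$. Since $\min(1,y)\le y^s$,
$$\iota_J(M)\le M^{-s}\int_{p>0}p(z)^{-s}EW^{1+s}dz\le M^{-s}\int\{EW^{1/(1-s)}\}^{1-s}dz .$$
For fixed $z_1,\dots,z_{J-1}$, we can write
$$EW^{1/(1-s)}=E\Big\{\prod_{i<J}q_{\tau_i}(z_i)^{1/(1-s)}\Big\}\int q_x(z_J)^{1/(1-s)}\pi(dx),$$
where $\pi$ is a probability measure on $\mathcal K$ that does not depend on $z_J$. Integrating out $z_J$ therefore contributes a factor of at most $e^{sC'}$. Induction on $J$ completes the proof. ■

## C Proof of Theorem 2.2(ii)

The theorem is the case $\delta=1$ of the following proposition. The general case, and the control of memory at every lag, are needed in Appendix D.

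**Proposition C.1** *Let $r>1/C$ and $J=\lfloor r\log n\rfloor$. There are constants $c,G>0$ with the following property. For all large $n$ and every $\delta\in[n^{-c},1]$, there is a family $\mathcal Q\subset\mathcal P$ such that:*

*(a) $\mu_0(P)\le\delta G(1+n^{-1/4})$ for all $P\in\mathcal Q$;*

*(b) $\mu_j(P)\le e^{-cj}$ for all $P\in\mathcal Q$ and all $j\ge J$;*

*(c) $\inf_{\tilde\sigma^2}\sup_{P\in\mathcal Q}R_n(\tilde\sigma^2,P)\ge\delta G(1-o(1))$, uniformly in $\delta$.*

**Proof.** The factor will be read from a long random table. Someone who knows the table can locate the current position from $J$ lags. The sample, however, is too short to visit most positions even once.

*Step 1: construction.* Choose $\pi$ with $I(\pi)>1/r$. Choose $I'\in(1/r,I(\pi))$ and $\nu\in(0,1)$ with $1+2\nu<rI'$. Let
$$\bar x=\int x\,\pi(dx),\qquad G=\int d(x,\bar x)\,\pi(dx)=\min_h\int d(x,h)\,\pi(dx).$$
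Since $I(\pi)>0$, the measure $\pi$ is not degenerate, so $G>0$.

Put $N=\lceil n^{1+\nu}\rceil$. Draw a table $(x_u)_{u\in\mathbb Z_N}$ with i.i.d. entries from $\pi$. On $\mathbb Z_N\cup\{*\}$, let $\rho(u)=\delta/N$ and $\rho(*)=1-\delta$. Let $S_t$ be the following stationary Markov chain, independent of the table. With probability $n^{-\nu}$ it *restarts* from $\rho$. Otherwise it moves from $u$ to $u+1$, or stays at $*$. Its invariant law is $\rho$.

Set $\tau_t=x_{S_t}$ if $S_t\ne*$. If $S_t=*$, draw $\tau_t$ afresh from $\pi$. Each table defines a law in $\mathcal P$. For a fixed table let $\vartheta_t=E(\tau_t|S_t)$, which equals $x_{S_t}$ or $\bar x$. Then $m_t=E(\vartheta_t|\mathcal F_{t-1})$.

*Step 2: two decoders.* Consider $j\le N$ consecutive observations with no restart between them. According to the first state, their density is
$$p_u^j=\prod_{i=0}^{j-1}q_{x_{u+i}}(z_i)\qquad\text{or}\qquad p_*^j=\prod_{i=0}^{j-1}q_\pi(z_i).$$
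Let $\mathcal B_j(s,s')=\int(p_s^jp_{s'}^j)^{1/2}$. This bounds the probability under $p_s^j$ that $p_{s'}^j\ge p_s^j$.

Since $\pi$ is not degenerate, there is $\beta\in(0,1)$ that bounds the means of both $\int(q_xq_{x'})^{1/2}$ and $\int(q_xq_\pi)^{1/2}$ for independent $x,x'\sim\pi$. For $u\ne u'$, each pair $\{u+i,u'+i\}$ with $0\le i<j$ meets at most two of the others. So at least $j/3$ of the pairs are disjoint. Every factor of $\mathcal B_j$ is at most one. Averaging over tables therefore gives
$$E\,\mathcal B_j(s,s')\le\beta^{j/3}\qquad\text{for all }s\ne s'. \tag{C.1}$$

The *short decoder* uses $J$ observations. With $T=e^{JI'}$, it returns the state with the largest score, where $u$ has score $p_u^J$ and $*$ has score $Tp_*^J$. We count ties as errors. If the true state is $*$, Markov's inequality bounds the error probability by $N/T=O(n^{-\nu})$. If the true state is $u$, an error requires one of three events. We bound their probabilities after averaging over tables.

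- The event $p_u^J\le Tp_*^J$. Here $\log(p_u^J/p_*^J)$ is a sum of $J$ i.i.d. terms $Y$ with $EY=I(\pi)>I'$ and $Ee^{-Y}\le1$. By Chernoff's bound, the probability is at most $e^{-c_1J}$ for some $c_1>0$.
- The event that $p_{u'}^J\ge Tp_*^J$ for some $u'$ whose table window is disjoint from that of $u$. The entries in that window are independent of the data, and averaging $p_{u'}^J$ over them gives $p_*^J$. The total probability is at most $N/T$.
- The event that $p_{u'}^J\ge p_u^J$ for one of the at most $2J$ remaining states $u'\neq u$. By (C.1), the total probability is at most $2J\beta^{J/3}$.

Let $\epsilon_1$ be the error probability for a given table when the first state has law $\rho$. We have shown that $E\epsilon_1\le n^{-c_2}$ for some $c_2\in(0,\nu)$ and all large $n$, uniformly in $\delta$.

The *long decoder* uses maximum likelihood on $J'=\lceil r_1\log n\rceil$ observations. Let $\epsilon_2$ be its largest error probability over all first states. Choose $r_1\ge r$ so large that (C.1) gives
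$$E\epsilon_2\le(N+1)^2\beta^{J'/3}\le n^{-2}.$$

Call a table *regular* if
$$\epsilon_1\le n^{-c_2/2},\qquad \epsilon_2\le n^{-1},\qquad \frac1N\sum_ud(x_u,\bar x)\le G(1+n^{-1/4}).$$
By the inequalities of Markov and Chebyshev, a table is regular with probability $1-O(n^{-c_2/2})$. Let $\mathcal Q$ consist of the laws of regular tables. In Steps 3 and 4 we fix such a table.

*Step 3: short lags.* Two applications of (P) give
$$\mu_0\le E\,d(m_t,\bar x)\le E\,d(\vartheta_t,\bar x)=\frac\delta N\sum_ud(x_u,\bar x).$$
This proves (a).

Apply the short decoder to $z_{t-J},\dots,z_{t-1}$ and advance its output by $J$ steps. This recovers $S_t$, and hence $\vartheta_t$, except with probability $Jn^{-\nu}+\epsilon_1$. By (P), $m_{t,J}$ predicts $\vartheta_t$ at least as well. With $c_3=c_2/3$, we get for large $n$
$$E\,d(\vartheta_t,m_t)+\mu_J=E\,d(\vartheta_t,m_{t,J})\le n^{-c_3}. \tag{C.2}$$
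Since $\mu_j$ is nonincreasing, (b) holds for $J\le j\le J'$ provided that $c\le c_3/(2r_1)$.

*Step 4: long lags.* Let $j>J'$ and $Z=(z_{t-j},\dots,z_{t-1})$. Mark $k=\lfloor j/J'\rfloor$ disjoint blocks of length $J'$ in this window. Call a block *correct* for a state path if the long decoder, applied to that block, returns the state of the path at the first date of the block.

Condition on that state and on all earlier states and observations. The block is then incorrect for $S$ with probability at most $J'n^{-\nu}+n^{-1}\le n^{-\nu/2}$. So the probability that at least $k/2$ blocks are incorrect is at most $(2n^{-\nu/4})^k$.

Given $Z$, draw an independent copy $S'$ of the path $(S_{t-j},\dots,S_t)$. The pair $(S',Z)$ has the same law as $(S,Z)$. If each path has fewer than $k/2$ incorrect blocks, then some block is correct for both, and the paths meet. Let $\mathcal N$ be the event that they never meet. Then
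$$\Pr(\mathcal N)\le2(2n^{-\nu/4})^k.$$

Given $Z$, the two paths are independent copies of an inhomogeneous Markov chain. Exchanging them after their first meeting preserves their joint law and their initial states. With $g(s,Z)=E(\vartheta_t|S_{t-j}=s,Z)$, it follows that
$$g(S_{t-j},Z)-g(S'_{t-j},Z)=E\{(\vartheta_t-\vartheta_t')1_{\mathcal N}\,|\,Z,S_{t-j},S'_{t-j}\}.$$
The Markov property gives $m_t=E\{g(S_{t-j},Z)|\mathcal F_{t-1}\}$. Also $m_{t,j}=E\{g(S_{t-j},Z)|Z\}$. By Jensen's inequality,
$$E(m_t-m_{t,j})^2\le E\{g(S_{t-j},Z)-m_{t,j}\}^2=\tfrac12E\{g(S_{t-j},Z)-g(S'_{t-j},Z)\}^2\le K\Pr(\mathcal N).$$
For large $n$ this gives $\mu_j\le n^{-\nu k/8}$ for all $j>J'$. Since $k\ge j/(2J')$, part (b) holds provided also that $c\le\nu/(32r_1)$.

*Step 5: the risk.* Take any estimator. Let $\tilde m_t$ be the point of $[a,b]$ nearest to $\tilde\sigma_t^2/\sigma^2_{p,t}(\gamma^0)$. It is a function of $z_1,\dots,z_{t-1}$ that does not depend on the table. By the choice of $D$, the capped loss of $\tilde\sigma_t^2$ is at least $d(m_t,\tilde m_t)$. For a regular table, (P) and (C.2) give
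$$E\,d(m_t,\tilde m_t)\ge E\,d(\vartheta_t,\tilde m_t)-n^{-c_3}. \tag{C.3}$$

Now average over all tables. Let $\mathcal E_t$ be the event that $S_t\notin\{*,S_1,\dots,S_{t-1}\}$. Condition on a state path in $\mathcal E_t$. Then $x_{S_t}$ has law $\pi$ and is independent of $z_1,\dots,z_{t-1}$. Hence the average of $E\,d(\vartheta_t,\tilde m_t)$ over tables is at least $G\Pr(\mathcal E_t)$.

For $1\le s<t\le n<N$, the event $S_t=S_s\ne*$ requires a restart in $(s,t]$. Given such a restart, $S_t$ and $S_s$ are independent with law $\rho$. So the event has probability at most $\delta^2/N$. Therefore $\Pr(\mathcal E_t)\ge\delta(1-n^{-\nu})$.

Irregular tables contribute $O(n^{-c_2/2})$ to the average. Averaging (C.3) over regular tables and over $t$, we obtain
$$\sup_{P\in\mathcal Q}R_n(\tilde\sigma^2,P)\ge\delta G(1-n^{-\nu})-O(n^{-c_3}).$$
This proves (c) once we also require $c\le c_3/2$. ■

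## D Proof of Theorems 2.3 and 2.4 and Corollary 2.6

For $r<1/C$, Theorem 2.2(i) gives
$$\widehat R_n(A)\le A_{\lfloor r\log n\rfloor}+O(n^{-\kappa}), \tag{D.1}$$
where $\kappa>0$ does not depend on $A$.

For $r'>1/C$, put $J=\lfloor r'\log n\rfloor$ and take $c,G$ from Proposition C.1. Define $\delta$ by $\delta G(1+n^{-1/4})=A_J$. Then $\delta\le1$ for large $n$. Suppose that for large $n$
$$\delta\ge n^{-c}\qquad\text{and}\qquad e^{-cj}\le A_j\ \text{ for all }j\ge J. \tag{D.2}$$
For $P\in\mathcal Q$ and $j<J$, part (a) gives $\mu_j\le\mu_0\le A_J\le A_j$. For $j\ge J$, part (b) gives $\mu_j\le A_j$. Thus $\mathcal Q\subset\mathcal P(A)$, and part (c) yields
$$R_n^*(A)\ge(1-o(1))A_{\lfloor r'\log n\rfloor}. \tag{D.3}$$

*Theorem 2.3.* If $\log A_j=o(j)$, then $A_{\lfloor r\log n\rfloor}=n^{-o(1)}$ for every fixed $r$. So (D.2) holds, and the remainder in (D.1) is negligible. This proves the first display. If $A$ is regularly varying with index $-\alpha$, then
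$$A_{\lfloor r\log n\rfloor}/A_{\lfloor(\log n)/C\rfloor}\to(rC)^{-\alpha}$$
for every $r>0$. Let $r\uparrow1/C$ and $r'\downarrow1/C$. ■

*Theorem 2.4.* The first claim follows from (D.1) with any $r<1/C$. For the second, take $r=(1-\epsilon/2)/C$ and $r'=(1+\epsilon/2)/C$, and let $\theta_0=\min\{\kappa/r,\ c,\ c/r'\}$. For $\theta<\theta_0$, condition (D.2) holds. By (D.1), $\widehat R_n(A)=O(n^{-\theta r})$. By (D.3), $R_n^*(A)\ge(L-o(1))n^{-\theta r'}$. These imply the stated bounds. ■

*Corollary 2.6.* The normal law maximizes entropy for a given variance. Together with Hoeffding's lemma applied to $\log x$, this gives
$$I(\pi)\le\tfrac12\Big\{\log\int x\,\pi(dx)-\int\log x\,\pi(dx)\Big\}\le w^2/16 .$$
For the converse we may take $x_0=1$, by scale invariance. Let $\pi$ put equal mass on the two endpoints, and set $\zeta=(q_{e^w}-q_1)/(q_{e^w}+q_1)$. Then
$$I(\pi)=\tfrac12\int q_\pi\{(1+\zeta)\log(1+\zeta)+(1-\zeta)\log(1-\zeta)\}\ge\tfrac12\int q_\pi\zeta^2 .$$
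As $w\to0$, we have $q_\pi\to q$ and $\zeta(z)/w\to(z^2-1)/4$. Fatou's lemma gives $\liminf C/w^2\ge1/16$. ■
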